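\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lstar}{\lambda^{\star}}
\newcommand{\Sbc}{S^*_{\mathrm{B\&C}}}

\begin{document}

\title{A Short Proof of the Logarithmic Threshold for Cut Schedules in an
Abstract Branch-and-Cut Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the abstract model of branch-and-cut, a tree must raise a bound by $Z$ at
every leaf. A branching gains $\ell$ on one side and $r$ on the other, and the
first $k$ cuts on a path gain $C_k$ in total. Let $\lstar$ solve
$e^{-\lstar\ell}+e^{-\lstar r}=1$. Jiang proved that if
$C_k/\log k\to\gamma\in[0,\infty]$, then the smallest trees have exponential
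size rate $\lstar/(1+\gamma\lstar)$, and the share of the target due to cuts
tends to $\gamma\lstar/(1+\gamma\lstar)$.

We give a short, self-contained proof of this theorem. We estimate the target
in terms of the size, rather than the size in terms of the target. Comparing
an optimal tree on $n$ nodes with a tree that has $\lfloor n/3\rfloor$ cuts
and at most as many leaves gives one chain of inequalities, valid for every
cut schedule. Both limits follow on dividing this chain by $\log n$. The
chain also determines the upper and lower size rates when $C_k/\log k$
oscillates.

\smallskip\noindent\textbf{Mathematics Subject Classification:}
90C10, 90C11, 90C57
\end{abstract}

\section{Introduction}

Mixed-integer solvers certify optimality by branch-and-cut (B\&C). The method
has two ways to strengthen a relaxation. It can divide the feasible region,
as in the branch-and-bound (B\&B) algorithm of Land and Doig~\cite{LD}, or it
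can add cutting planes, as in the algorithm of Gomory~\cite{Gom}.

Several theoretical works ask how the two should be combined. Basu, Conforti,
Di Summa, and Jiang~\cite{BCDJ} show that using both can save an exponential
factor over using either one. Le Bodic and Nemhauser~\cite{LN} describe a
branching by its two bound gains alone, an abstraction pursued further
in~\cite{ALM}. Kazachkov, Le Bodic, and Sankaranarayanan~\cite{KLS} add cuts
to this model, and Han and Kazachkov~\cite{HK} investigate where the cuts
should go when nodes have different processing times. Our subject is the main
theorem of Jiang~\cite[Theorem~4.3]{Jiang}, which determines how large an
optimal tree is and how much of its bound comes from cuts.

We use the model of~\cite{KLS} in the generality of~\cite{Jiang}. Fix real
\emph{branching gains} $0<\ell\le r$ and a \emph{cut schedule}
$c_1,c_2,\ldots\ge0$. The partial sums $C_k=c_1+\dots+c_k$, with $C_0=0$, are
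nondecreasing. A \emph{tree} is a finite rooted tree made of \emph{branch
nodes}, \emph{cut nodes}, and \emph{leaves}, which have two, one, and no
children, respectively. The two edges below a branch node carry the gains
$\ell$ and $r$. For a node $v$, let $b(v)$ be the sum of the branching gains
on the path from the root to $v$, and let $j(v)$ be the number of cut nodes
strictly above $v$. The tree \emph{proves} $Z$ if
\[
        b(v)+C_{j(v)}\ge Z\qquad\text{for every leaf }v.
\]
Its \emph{size} is its number of nodes, and its \emph{cut depth} is
$\max_v j(v)$. We write $\Sbc(Z)$ for the least size of a tree that
proves~$Z$.

A \emph{pure branching tree} has no cut nodes. For real $z$, let $L(z)$ be the
least number of leaves in a pure branching tree that proves $z$. By its
definition, $L$ is nondecreasing. Hanging such a tree for $z=Z-C_k$ below a
path of $k$ cut nodes gives the \emph{cut-and-branch tree with $k$ cuts}. It
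proves $Z$, has cut depth $k$, and has size
\begin{equation}\label{eq:phi}
        \Phi_Z(k)=k+2L(Z-C_k)-1.
\end{equation}
Finally, the \emph{branching rate} $\lstar$ is the unique positive solution of
\begin{equation}\label{eq:rate}
        e^{-\lstar\ell}+e^{-\lstar r}=1.
\end{equation}
All logarithms are natural.

The analysis in~\cite{Jiang} starts from $Z$ and looks for a number of cuts
that balances the terms of~\eqref{eq:phi}. We start from the inverse question,
which turns out to need no balancing:
\begin{center}
\itshape How large a bound can be proved with $n$ nodes?
\end{center}

Section~\ref{sec:contributions} compares our argument with the original one.
Section~\ref{sec:branching} counts leaves, and Section~\ref{sec:threshold}
proves the theorem. Section~\ref{sec:oscillation} treats schedules for which
$C_k/\log k$ has no limit, and Section~\ref{sec:conclusion} lists what remains
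open.

\section{Contributions}\label{sec:contributions}

Our main contribution is a simpler proof of Jiang's theorem, restated below as
Theorem~\ref{thm:main}. The only earlier proof known to us is the one
in~\cite{Jiang}, and it has four stages. Two strong inductions bound $L$
(Theorem~3.1 there). A rearrangement moves all cuts to the root (Lemma~4.1).
The size rate is bounded from above with one trial number of cuts for finite
$\gamma$, computed from the anticipated answer, and another for infinite
$\gamma$ (Lemma~4.2). The upper and lower limits of the residual fraction are
then estimated separately (Theorem~4.3).

First, we replace the inductions by a classical weighting of the leaves
(Lemma~\ref{lem:leaves}). The weighting passes through cut nodes unchanged, so
it applies to all trees and makes the rearrangement unnecessary.

Second, we replace the last two stages by a single squeeze, and this is the
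new step. A tree with $n$ nodes proves at most $C_n+(\log n)/\lstar$. Up to
the additive constant $r$, that same bound is reached with fewer than $3n$
nodes, by using $n$ cuts \emph{and} up to $n$ leaves. The factor $3$ is
invisible on the scale $\log n$, so there is no tradeoff between cutting and
branching to optimize. One comparison tree serves for all schedules
(Lemma~\ref{lem:chain}), and the limits need not be known in advance. The
proof uses no result from the literature.

Third, since the comparison does not involve $\gamma$, it also applies when
$\gamma$ does not exist. Theorem~\ref{thm:oscillation} answers, for the size
rate, a question about this case from~\cite[Section~6]{Jiang}. It is a
by-product and plays no part in the main proof.

\section{The branching rate via leaf weights}\label{sec:branching}

Equation~\eqref{eq:rate} lets a unit mass flow from the root of a tree to its
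leaves. This device is not ours. It is the equality case of Kraft's inequality
for letters of unequal cost~\cite{Krause}, and Kullmann~\cite{Kul} uses it to
bound the number of leaves of a search tree from both sides. The connection
between Kullmann's work and the abstract branching model is noted
in~\cite{ALM}. The tree in part~(b) below is the pure branching tree
of~\cite{LN}, and it also occurs as the parsing tree of the Tunstall--Khodak
code; see~\cite{DRS}.

\begin{lemma}\label{lem:leaves}
\leavevmode
\begin{enumerate}
\item[(a)] If a tree with $N$ leaves and cut depth $k$ proves $Z$, then
$Z\le C_k+(\log N)/\lstar$.
\item[(b)] For every $z\ge-r$, we have $L(z)\le e^{\lstar(z+r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In any tree, give the node $v$ the weight $e^{-\lstar b(v)}$. The root has
weight $1$. A cut node has the same weight as its child, and
by~\eqref{eq:rate} the weight of a branch node is the sum of the weights of
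its children. Hence the weights of the leaves sum to $1$.

(a) Some leaf $v$ has weight at least $1/N$, that is,
$b(v)\le(\log N)/\lstar$. At this leaf, $Z\le C_k+b(v)$.

(b) Starting from the root, branch at $v$ exactly when $b(v)<z$. The process
stops because $\ell>0$, and the resulting tree proves $z$. Every node has
$b(v)\le z+r$: the root because $z\ge-r$, and any other node because its
parent has $b<z$. So every leaf has weight at least $e^{-\lstar(z+r)}$, and
there are at most $e^{\lstar(z+r)}$ leaves.
\end{proof}

\section{The logarithmic threshold for cut schedules}\label{sec:threshold}

Call a tree \emph{economical} for $Z$ if it proves $Z$ and has size at most
$\min_{j\ge0}\Phi_Z(j)$. Every minimal-size tree is economical, and so is the
cut-and-branch tree given by any minimizer of $\Phi_Z$. The size of such a
tree confines its target as follows.

\begin{lemma}\label{lem:chain}
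Suppose that an economical tree for $Z$ has size $n\ge3$ and cut depth $k$,
and put $m=\lfloor n/3\rfloor$. Then
\begin{equation}\label{eq:chain}
        C_m+\frac{\log m}{\lstar}-r
        \;<\;Z\;\le\;
        C_k+\frac{\log n}{\lstar}
        \;\le\;
        C_n+\frac{\log n}{\lstar}.
\end{equation}
The last two inequalities also hold for $n<3$.
\end{lemma}

\begin{proof}
The last two inequalities follow from Lemma~\ref{lem:leaves}(a), since
$N\le n$ and $k\le n$. For any integer $j\ge1$, Lemma~\ref{lem:leaves}(b)
gives $L\bigl((\log j)/\lstar-r\bigr)\le j$. As $L$ is nondecreasing,
\begin{equation}\label{eq:compare}
        Z\le C_j+\frac{\log j}{\lstar}-r
        \quad\Longrightarrow\quad
        \Phi_Z(j)\le 3j-1.
\end{equation}
But $\Phi_Z(m)\ge n\ge3m$, so the premise fails for $j=m$. This is the first
inequality.
\end{proof}

Jiang's theorem now follows by dividing~\eqref{eq:chain} by $\log n$.

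\begin{theorem}[{Jiang~\cite[Theorem~4.3]{Jiang}}]\label{thm:main}
Suppose that $C_k/\log k\to\gamma\in[0,\infty]$ as $k\to\infty$. For each
$Z>0$, choose any minimizer $k^*(Z)$ of $\Phi_Z$, and put
\[
        z^*(Z)=Z-C_{k^*(Z)},\qquad
        \widehat f(Z)=\frac{\min\{C_{k^*(Z)},Z\}}{Z}.
\]
Write $z_+=\max\{z,0\}$. Then, as $Z\to\infty$,
\[
        \frac{z^*(Z)_+}{Z}\to\frac{1}{1+\gamma\lstar},\qquad
        \widehat f(Z)\to\frac{\gamma\lstar}{1+\gamma\lstar},\qquad
        \frac{\log\Sbc(Z)}{Z}\to\frac{\lstar}{1+\gamma\lstar},
\]
where the right-hand sides mean $0$, $1$, and $0$ if $\gamma=\infty$. The
least pure B\&B size is $2L(Z)-1=\Theta_{\ell,r}(e^{\lstar Z})$, so for
$\gamma=0$ the size rate is $\lstar$ with or without cuts.
\end{theorem}

\begin{proof}
For each $Z$ choose any economical tree, and let $n$, $k$, $m$ be as in
Lemma~\ref{lem:chain}. Let $Z\to\infty$. Since $Z\le C_n+(\log n)/\lstar$, we
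have $n\to\infty$, and hence $m\to\infty$ and $\log m/\log n\to1$.
Divide~\eqref{eq:chain} by $\log n$. Both ends tend to $\gamma+1/\lstar$, and
therefore so do both middle terms:
\begin{equation}\label{eq:limits}
        \frac{Z}{\log n}\to\gamma+\frac1{\lstar},
        \qquad
        \frac{C_k}{\log n}\to\gamma.
\end{equation}
The first limit says that $(\log n)/Z\to\lstar/(1+\gamma\lstar)$. We also have
\[
        \min\Bigl\{\frac{C_k}{Z},1\Bigr\}\to
        \frac{\gamma\lstar}{1+\gamma\lstar}.
\]
For finite $\gamma$, this follows by taking the quotient of the limits
in~\eqref{eq:limits}. For $\gamma=\infty$, it follows from the middle
inequality of~\eqref{eq:chain}, which gives
$C_k/Z\ge1-(\log n)/(\lstar Z)\to1$.

Choosing minimal-size trees, so that $n=\Sbc(Z)$, gives the size rate.
Choosing the cut-and-branch trees with $k=k^*(Z)$ gives the limits of
$\widehat f(Z)$ and of $z^*(Z)_+/Z=1-\widehat f(Z)$. Finally,
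$e^{\lstar Z}\le L(Z)\le e^{\lstar(Z+r)}$ by the two parts of
Lemma~\ref{lem:leaves}, which proves the claim about pure B\&B.
\end{proof}

The proof shows that the cut fraction has the same limit when $k^*(Z)$ is
replaced by the cut depth of an arbitrary minimal-size tree, wherever its cuts
are placed.

We record the two special cases in~\cite[Corollary~4.4]{Jiang}. With $\ell=r$,
they were first studied in~\cite[Theorems~9 and~21]{KLS}, where the harmonic
limit is obtained for approximately optimal trees.

\begin{corollary}
Let $c>0$. If $c_i=c$ for all $i$, then $\widehat f(Z)\to1$. If $c_i=c/i$ for
all $i$, then $\widehat f(Z)\to c\lstar/(1+c\lstar)$.
\end{corollary}

\begin{proof}
These schedules have $\gamma=\infty$ and $\gamma=c$, respectively.
\end{proof}

\section{Size rates for oscillating schedules}\label{sec:oscillation}

Lemma~\ref{lem:chain} holds for every cut schedule, so we can drop the
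hypothesis of Theorem~\ref{thm:main} and still describe the size rate. Let
$\gamma_-$ and $\gamma_+$ be the lower and upper limits of $C_k/\log k$ in
$[0,\infty]$. As before, $\lstar/(1+\gamma\lstar)$ means $0$ when
$\gamma=\infty$.

\begin{theorem}\label{thm:oscillation}
For every cut schedule,
\[
        \liminf_{Z\to\infty}\frac{\log\Sbc(Z)}{Z}
        =\frac{\lstar}{1+\gamma_+\lstar},
        \qquad
        \limsup_{Z\to\infty}\frac{\log\Sbc(Z)}{Z}
        =\frac{\lstar}{1+\gamma_-\lstar}.
\]
In particular, the size rate exists if and only if $C_k/\log k$ has a limit in
$[0,\infty]$.
\end{theorem}

\begin{proof}
Put $g_j=C_j+(\log j)/\lstar$. This sequence increases to infinity, and
$g_j/\log j$ has lower limit $\gamma_-+1/\lstar$ and upper limit
$\gamma_++1/\lstar$. We must show that $R(Z)=Z/\log\Sbc(Z)$ has the same lower
and upper limits.

Apply~\eqref{eq:chain} with $n=\Sbc(Z)$. It gives $g_m-r<Z\le g_n$, where
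again $n\to\infty$ and $\log m/\log n\to1$. Hence every limit point of $R$ lies
between $\gamma_-+1/\lstar$ and $\gamma_++1/\lstar$.

To see that both ends are attained, note that $\Sbc(g_j-r)<3j$
by~\eqref{eq:compare}, while $\Sbc(g_j+1)>j$ by the inequality $Z\le g_n$.
Thus, for all large $j$,
\[
        R(g_j-r)\ge\frac{g_j-r}{\log(3j)},
        \qquad
        R(g_j+1)\le\frac{g_j+1}{\log j}.
\]
Take the upper limit in the first inequality and the lower limit in the
second.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The limits~\eqref{eq:limits} explain the formulas in Jiang's theorem. For
finite $\gamma$, a budget of $n$ nodes buys about $\gamma\log n$ through cuts
and about $(\log n)/\lstar$ through branching. Giving each operation only a
fixed fraction of the budget changes these amounts by $o(\log n)$. An optimal
tree therefore collects both, and the target is shared in the ratio
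$\gamma:1/\lstar$.

Theorem~\ref{thm:oscillation} concerns only the size, and we have not
determined the limit points of $\widehat f$ for oscillating schedules. Our
comparison also charges every node equally. It remains to be seen whether
inverting the problem is as useful for the time functions of~\cite{KLS,HK},
under which a cut makes the nodes below it more expensive.

\end{document}
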